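\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}

\title{Limits of permutation invariant Gaussianity\\ for correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation matrices are positive semidefinite, while samples of the 4-parameter permutation invariant Gaussian matrix model need not be. We study the largest degree $k_*$ up to which some ensemble of $D\times D$ correlation matrices reproduces exactly the expectation values of all observables of the model. We take $D$ large and the mean matrix positive definite. Let $N=\frac12(1-m)^2\tau_2$, where $m$ is the mean correlation and $\tau_2$ is the coupling of the largest irreducible representation. For $N\ge D$ we prove that $k_*\le N-D+O(N^{1/3}+N/D)$, whatever the other two couplings are. When those couplings satisfy explicit lower bounds, we construct ensembles which reach degree $N-D-O(N^{1/3}\log^{2/3}N)$. For independent entries with $m\ge0$, in the range $-2D^{1/3}\le N-D\le D^{3/8}$, we show that $k_*-(N-D)$ lies between $2.3D^{1/3}$ and $10.3D^{1/3}$. The last result uses an exact positive cubature for the Gaussian orthogonal ensemble of even size $D$ and even degree $k$, obtained by deleting $k$ zeros of the Hermite polynomial of degree $D+k$ with Pfaffian weights.
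\end{abstract}

\tableofcontents

\section{Introduction}

Permutation invariant Gaussian matrix models originate in the study of matrix data in computational linguistics \cite{KRS,R}. Barnes, Ramgoolam and Stephanou \cite{BRS} adapted them to correlation matrices, for which the general model has four parameters. They fitted these to the linear and quadratic invariants of 446 daily foreign exchange matrices, and found that most of the 31 cubic and quartic invariants were predicted well. Their model leaves out positive semidefiniteness, which they suggest restoring afterwards by the projection of \cite{Hig}.

In this paper we ask how far such agreement could be pushed with the most favourable data possible. Given the four parameters, up to what degree can a probability distribution on correlation matrices have exactly the Gaussian expectation values? We define a number $N$ from two of the parameters and show, up to lower order terms, that for $N\ge D$ agreement to degree $k$ requires
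\[
D+k\le N .
\]
On an explicit region of parameter space with non-empty interior, this condition is also sufficient. One more degree of Gaussianity then costs as much as one more asset. For independent entries with non-negative mean, the attainable degree at the boundary $N=D$ is of exact order $D^{1/3}$.

The scale at which a typical random perturbation of the identity stops being a correlation matrix is well understood, and Hansen \cite{Han} gives a recent account which includes the effect of projection. Our question concerns all ensembles with given moments. At fixed degree and $D\to\infty$, our obstruction reduces to Gauss quadrature for the semicircle law. That mechanism is familiar from the local statistics hierarchy \cite{BMR}. Zhang \cite{Z} has determined how well polynomials of fixed degree approximate the top eigenvalue of the Gaussian orthogonal ensemble (GOE), and found the critical degree $D^{1/3+o(1)}$ for approximating its top eigenvector. We need polynomials of growing degree which probe the region outside the semicircle, together with constructions that match them.

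The closest earlier construction is the cubature of Berens, Schmid and Xu \cite{BSX}, applied to unitary ensembles by van Diejen and Emsiz \cite{DE}. It places the eigenvalues on subsets of the zeros of an orthogonal polynomial, and we borrow this choice of nodes. Their proof uses the fact that the squared Vandermonde determinant is a polynomial. For real symmetric matrices the absolute value of the determinant appears instead, so a different argument is needed. Correlation matrices also have a fixed diagonal, which destroys orthogonal invariance. We have not found the real cubature, or the bounds on the degree proved here, in earlier work.

Section \ref{sec:summary} defines the problem, works through a cubic example and states the results. In section \ref{sec:obs} we use matrix oscillators to build an observable which is non-negative on correlation matrices and has negative Gaussian expectation value. Section \ref{sec:rew} constructs ensembles by reweighting the Gaussian model. Section \ref{sec:cub} proves the cubature formula, and section \ref{sec:crit} applies it near $N=D$. Section \ref{sec:disc} describes what remains open.

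\section{Summary of results on the degree of Gaussianity}\label{sec:summary}

Let $D\ge5$, and give symmetric matrices the inner product $(X,Y)=\tr XY$. The GOE is the centred Gaussian symmetric matrix $G$ whose covariance is twice the identity, so that its off-diagonal entries have variance 1. Write $\mathbf 1$ for the all-ones vector and put
\[
J=\mathbf 1\mathbf 1^T,\qquad u=\mathbf 1/\sqrt D,\qquad F=I-uu^T .
\]
The letter $c$ denotes positive absolute constants which may change from line to line.

The space $V^{\rm phys}$ of symmetric matrices with zero diagonal is the orthogonal sum of three inequivalent irreducible representations of $S_D$ \cite{BRS}:
\begin{gather*}
V_0=\mathbb R(J-I),\qquad V_H=\{\xi\mathbf 1^T+\mathbf 1\xi^T-2\diag\xi:\ \xi\perp\mathbf 1\},\\
V_2=\{X\in V^{\rm phys}:\ X\mathbf 1=0\}.
\end{gather*}
Their dimensions are $1$, $D-1$ and $D(D-3)/2$. Let $\Pi$ be the orthogonal projector onto $V_2$. The 4-parameter model is
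\begin{equation}\label{model}
M=m(J-I)+\tau_0^{-1/2}\gamma_0+\tau_H^{-1/2}\gamma_H+\tau_2^{-1/2}\gamma_2 ,
\end{equation}
where the couplings $\tau_\Lambda$ are positive and the $\gamma_\Lambda$ are independent standard Gaussian vectors in $V_\Lambda$. It is a model for $C-I$, where $C$ is a correlation matrix. The mean of $I+M$ is
\[
\bar C=\alpha\,uu^T+\beta F,\qquad \alpha=1+(D-1)m,\qquad \beta=1-m .
\]
We assume throughout that $\alpha,\beta>0$.

An \emph{observable} is an $S_D$-invariant polynomial on $V^{\rm phys}$. Define $k_*$ to be the supremum of the integers $k$ for which there is a random correlation matrix $C$ with
\[
\E\,\mathcal O(C-I)=\E\,\mathcal O(M)\quad\text{for all observables $\mathcal O$ of degree at most $k$.}
\]
We say that two random matrices \emph{match to degree $k$} if all polynomials of degree at most $k$ in their entries, invariant or not, have equal expectation values. Our constructions achieve this.

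A cubic example shows how positivity restricts $k_*$. The observable
\[
\mathcal O(M)=\tr\big[(I+M)(\beta F-\Pi M)^2\big]
\]
is non-negative whenever $I+M$ is a correlation matrix. In the Gaussian model,
\[
\E\,\mathcal O(M)=\beta\big((D-1)\beta^2-\E\tr(\Pi M)^2\big).
\]
Hence $k_*<3$ once the root mean square off-diagonal entry of $\Pi M$ exceeds $(1-m)/\sqrt D$. This is about $0.23(1-m)$ for $D=19$. The cubic part of $\mathcal O$ contains the triangle $\tr M^3$, which is the least Gaussian observable in \cite{BRS}. The fitted couplings are not listed there, so we do not test the inequality on those data.

For higher degrees the relevant combinations of the parameters are
\begin{equation}\label{Ndef}
\begin{gathered}
N=\frac{\beta^2\tau_2}{2},\qquad
N_H=\frac{\tau_H}{2}\Big(\frac{D-2}{D\alpha\beta}+\frac{2}{D\beta^2}\Big)^{-1},\\
N_0=\frac{\tau_0}{2}\Big(\frac{D-1}{D\alpha^2}+\frac{1}{D\beta^2}\Big)^{-1}.
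\end{gathered}
\end{equation}
Let $N_{\min}$ be the smallest of the three. The first two theorems hold at finite $D$ and for all couplings.

\begin{theorem}\label{thm:obs}
Let $L\ge1$ and $k>2L$ be integers with $8L\le D+k$. If
\begin{equation}\label{obscond}
N<\Big(1-\frac4D\Big)^2\,\max(D,\,D+k-4L)\,\cos^2\frac{\pi}{L+2},
\end{equation}
then some observable $\mathcal O$ of degree at most $k$ satisfies $\mathcal O(C-I)\ge0$ for every correlation matrix $C$, and $\E\,\mathcal O(M)<0$. In particular $k_*<k$.
\end{theorem}

\begin{theorem}\label{thm:rew}
Let $k\ge0$ be an integer and $K=D+k$. If
\[
\sqrt K+K^{-1/6}(4\log K)^{2/3}\le\sqrt{N_{\min}},
\]
then $k_*\ge k$.
\end{theorem}

\begin{corollary}\label{cor}
Let $D$ exceed an absolute constant.
\begin{enumerate}
\item[(i)] If $N\ge D$, then $k_*\le N-D+c(N^{1/3}+N/D)$.
\item[(ii)] If $N_0,N_H\ge N\ge D$, then $k_*\ge N-D-cN^{1/3}(\log N)^{2/3}$.
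\item[(iii)] If $N<D-8$, then $k_*\le2\pi\sqrt{D/(D-8-N)}$.
\end{enumerate}
\end{corollary}

Thus $k_*/(N-D)\to1$ as $D\to\infty$, provided that $N_0,N_H\ge N$ and $N-D\gg D^{1/3}(\log D)^{2/3}$. For fixed $0<m<1$, the condition $N_0,N_H\ge N$ allows the variances $\tau_0^{-1}$ and $\tau_H^{-1}$ to exceed $\tau_2^{-1}$ by a factor of order $D$.

The off-diagonal entries of $M$ are independent, with variance $s^2$, when all three couplings equal $1/(2s^2)$. In that case $N=(1-m)^2/(4s^2)$, and $m\ge0$ implies $N_0,N_H\ge N$. For these models we also find the order of the correction near $N=D$.

\begin{theorem}\label{thm:crit}
Let $\tau_0=\tau_H=\tau_2$ and $0\le m<1$. If $D$ exceeds an absolute constant and $-2D^{1/3}\le N-D\le D^{3/8}$, then
\[
N-D+2.3\,D^{1/3}\ \le\ k_*\ \le\ N-D+10.3\,D^{1/3}.
\]
\end{theorem}

The construction behind Theorem \ref{thm:crit} starts from an exact formula. Let $\mathrm{He}_K$ be the monic Hermite polynomial of degree $K$ for the weight $e^{-x^2/2}$.

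\begin{theorem}\label{thm:cub}
Let $D\ge2$ and $k\ge0$ be even, and let $x_1<\dots<x_K$ be the zeros of $\mathrm{He}_K$, where $K=D+k$. For subsets $T\subset\{1,\dots,K\}$ of size $k$, the weights
\begin{equation}\label{weights}
w(T)=\Pf\Big(\frac1{x_b-x_a}\Big)_{a,b\in T}\ \prod_{\substack{a,b\in T\\ a<b}}(x_b-x_a)
\end{equation}
are positive. (The diagonal entries in the Pfaffian are zero.) Choose $T$ with probability proportional to $w(T)$. Then every symmetric polynomial in $D$ variables, of degree at most $k$ in each, has the same expectation value at $(x_a)_{a\notin T}$ as at the eigenvalues of the $D\times D$ GOE.
\end{theorem}

The polynomial \eqref{weights} is the bosonic Moore--Read wavefunction \cite{MR}. For $k=2$ it is constant, so two zeros are deleted uniformly at random.

\section{The obstruction: detailed construction}\label{sec:obs}

We replace the factor $\beta F-\Pi M$ of the cubic example by a matrix polynomial of high degree. In this section $G$ is the GOE on the space $u^\perp$, of dimension $d=D-1$, and $G_0$ is its traceless part.

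\subsection{Wick ordering and matrix oscillators}

Let $Z$ be a symmetric $d\times d$ matrix of indeterminates. Let $A_{ab}$ be the derivation with
\[
A_{ab}Z_{ef}=\delta_{ae}\delta_{bf}+\delta_{af}\delta_{be}.
\]
Polynomials in $Z$ carry the Fock inner product, for which $\|1\|=1$, the operator $A_{ab}$ is adjoint to multiplication by $Z_{ab}$, and distinct monomials are orthogonal. Wick ordering maps this space isometrically onto the polynomials in $G$ with the $L^2$ inner product. It preserves degree, commutes with $O(d)$, and turns $Z_{ab}+A_{ab}$ into multiplication by $G_{ab}$ \cite{Jan}. For matrices of polynomials we sum the inner product over entries, and let $Z$ and $A$ act by matrix multiplication on the left.

Let $\psi$ be such a matrix, homogeneous of degree $p$. Put $\Theta_{abef}=A_{ab}\psi_{ef}$ and $\Theta'_{abef}=\Theta_{aebf}$. Euler's identity gives $\|\Theta\|^2=2p\|\psi\|^2$. Since $\sum_a[A_{ab},Z_{ae}]=(d+1)\delta_{be}$, we obtain
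\begin{equation}\label{comm}
\|Z\psi\|^2=D\|\psi\|^2+(\Theta,\Theta')=(D+2p)\|\psi\|^2-\tfrac12\|\Theta-\Theta'\|^2 .
\end{equation}
With $g$ a standard Gaussian vector in $\mathbb R^d$, define
\[
U_p=\E_g\big[(g^TZg)^p\,gg^T\big].
\]
Its entries have non-negative coefficients. Since $A_{ab}(g^TZg)=2g_ag_b$, the tensor $\Theta$ of $U_p$ is fully symmetric. So $\Theta-\Theta'$ depends only on the component of $\psi$ orthogonal to $U_p$. If $\theta$ is the angle between $\psi$ and $U_p$, then \eqref{comm} gives
\begin{equation}\label{angle}
D+2p-4p\sin^2\theta\ \le\ \frac{\|Z\psi\|^2}{\|\psi\|^2}\ \le\ D+2p .
\end{equation}
If $\psi$ has non-negative coefficients, then $(\Theta,\Theta')\ge0$, and this ratio is also at least $D$.

For $f$ homogeneous of degree $j$ we have $\E|g|^2f(g)=(d+j)\E f(g)$. Therefore
\begin{equation}\label{lower}
AU_{p+1}=(\tr A)U_{p+1}=2(p+1)(d+2p+2)\,U_p .
\end{equation}
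With $g'$ an independent copy of $g$, the norms are
\[
\|U_p\|^2=2^pp!\,\E(g\cdot g')^{2p+2}=2^pp!\,(2p+1)!!\;d(d+2)\cdots(d+2p).
\]
Writing hats for unit vectors, we conclude that
\begin{equation}\label{bp}
A\hat U_{p+1}=b_p\hat U_p,\qquad b_p^2=\frac{2p+2}{2p+3}\,(D+2p+1).
\end{equation}

\subsection{A chain of states}

Take $k$ and $L$ as in Theorem \ref{thm:obs}, and put
\[
n=\Big\lfloor\frac{k-1}2\Big\rfloor-L\ge0,\qquad B=\max(D,\,D+k-4L).
\]
The condition $8L\le D+k$ gives $D+k\le2B$. Consider the states
\[
\psi_j=Z^jU_n,\qquad 0\le j\le L.
\]
They have non-negative coefficients and distinct degrees $p=n+j$. Let $a_j=\|\psi_{j+1}\|/\|\psi_j\|$, and let $\theta_j$ be the angle between $\psi_j$ and $U_p$.

Adjointness and \eqref{bp} give $\cos\theta_{j+1}=(b_p/a_j)\cos\theta_j$. By the upper bound in \eqref{angle},
\[
\frac{b_p^2}{a_j^2}\ge\frac{2p+2}{2p+3}\ge\frac{p+1}{p+2}.
\]
Since $\theta_0=0$, the product telescopes to $\cos^2\theta_j\ge(n+1)/(p+1)$, that is, $\sin^2\theta_j\le j/(p+1)$. The lower bound in \eqref{angle} now gives $a_j^2\ge D+2n-2j$. For $j<L$ this is at least $D+k-4L$. As $a_j^2\ge D$ too,
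\begin{equation}\label{aj}
a_j^2\ge B\qquad(0\le j<L).
\end{equation}

We next bound the contribution of $\tr G$. Gaussian integration by parts gives
\[
U_n=\E_g(g^TZg)^n\,I+2nZU_{n-1},
\]
where the last term is absent if $n=0$. Hence $2nZU_{n-1}\le U_n$ coefficient by coefficient. Using $(\tr A)Z=2I$ and \eqref{lower}, we find in the same sense that
\[
(\tr A)\psi_{j+1}=2(j+1)\psi_j+(d+2n)Z^j(2nZU_{n-1})\ \le\ (D+k)\psi_j
\]
for $j<L$. Monomials are orthogonal, so this inequality may be paired with $\psi_j$. The result is
\[
(\hat\psi_{j+1},G_0\hat\psi_j)\ \ge\ a_j-\frac{D+k}{d\,a_j}\ \ge\ \Big(1-\frac2d\Big)\sqrt B .
\]
The operator $G_0$ is symmetric and only connects states whose degrees differ by one. Let $\Psi(G)$ be the Wick ordering of $\sum_j\sin\frac{\pi(j+1)}{L+2}\,\hat\psi_j$, scaled so that $\E\tr\Psi^T\Psi=1$. The coefficients form the top eigenvector of a path with $L+1$ vertices, so
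\begin{equation}\label{ray}
\E\tr\Psi^TG_0\Psi\ \ge\ 2\Big(1-\frac2d\Big)\sqrt B\,\cos\frac\pi{L+2}.
\end{equation}
The polynomial $\Psi$ has degree at most $(k-1)/2$. It satisfies $\Psi(OGO^T)=O\Psi(G)O^T$ for $O\in O(d)$.

\subsection{Projection to $V_2$ and the observable}

Extend matrices on $u^\perp$ by zero to $\mathbb R^D$. Then $V_2$ is a subspace of the traceless symmetric matrices on $u^\perp$. These form an irreducible representation of $O(d)$ of dimension $(D+1)(D-2)/2$. By Schur's lemma, the average of $\Pi$ over $O(d)$ is $\kappa$ times the projector onto this representation, where
\[
\kappa=\frac{D(D-3)}{(D+1)(D-2)} .
\]
The equivariance of $\Psi$ and the invariance of $G$ thus imply
\begin{equation}\label{schur}
\E\tr\Psi^T(\Pi G)\Psi=\kappa\,\E\tr\Psi^TG_0\Psi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Let $G'$ be an auxiliary GOE matrix on $u^\perp$, and define
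\[
\mathcal O(M)=\E_{G'}\tr\big[\Psi(\tilde G)^T(I+M)\Psi(\tilde G)\big],\qquad
\tilde G=-\sqrt{2\tau_2}\,\Pi M+(1-\Pi)G' .
\]
This polynomial has degree at most $k$ and is non-negative when $I+M$ is positive semidefinite. It is an observable, because permutations act orthogonally on $u^\perp$ and commute with $\Pi$.

In the model \eqref{model}, $\tilde G$ is a GOE matrix on $u^\perp$ which is independent of $\gamma_0$ and $\gamma_H$. Those two terms of $M$ average to zero. By \eqref{schur} and \eqref{ray},
\[
\sqrt{2\tau_2}\;\E\,\mathcal O(M)\ \le\ 2\sqrt N-2\kappa\Big(1-\frac2d\Big)\sqrt B\cos\frac\pi{L+2}.
\]
Finally $\kappa(1-2/d)\ge1-4/D$, since on clearing denominators this reads $2D^2-6D+8\ge0$. So \eqref{obscond} makes the right side negative.
\end{proof}

\section{Ensembles obtained by reweighting the Gaussian model}\label{sec:rew}

\subsection{Removing a set without changing the moments}

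We use a standard duality between moment matching and polynomial inequalities.

\begin{lemma}\label{lem:dual}
Let $X$ be a random matrix with finite moments and let $\mathcal B$ be a Borel set. Suppose that
\[
\E\,|P(X)|\,1_{X\in\mathcal B}\le\tfrac12\,\E|P(X)|
\]
for all polynomials $P$ of degree at most $k$. Then some probability density with respect to the law of $X$ vanishes on $\mathcal B$ and defines a matrix matching $X$ to degree $k$.
\end{lemma}

\begin{proof}
The hypothesis gives $|\E P1_{\mathcal B}|\le\E|P|1_{\mathcal B^c}$. So $P1_{\mathcal B^c}\mapsto\E P1_{\mathcal B}$ is a well defined functional of norm at most 1 on a subspace of $L^1$. By the Hahn--Banach theorem there is a function $h$ with $|h|\le1$ and $\E P1_{\mathcal B}=\E hP1_{\mathcal B^c}$ for all such $P$. The density $(1+h)1_{\mathcal B^c}$ has the required properties.
\end{proof}

\subsection{A restricted range inequality for Gaussian matrices}

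A weighted polynomial in one variable has almost all its mass in an interval determined by its degree. This is the restricted range principle of Mhaskar and Saff \cite{MS}. We apply it to one eigenvalue at a time. The Vandermonde factor then adds $D-1$ to the degree, which explains why only the sum $D+k$ matters.

\begin{lemma}\label{lem:range}
Let $X$ be a centred Gaussian symmetric $D\times D$ matrix whose covariance is at most twice the identity. Put $K=D+k$, $t=K^{-1/6}(4\log K)^{2/3}$ and $R=2\sqrt K+2t$. Every polynomial $P$ of degree at most $k$ satisfies
\[
\E\,|P(X)|\,1_{\|X\|_{\rm op}>R}\le4K^{-2}\,\E|P(X)| .
\]
\end{lemma}

\begin{proof}
Let $\phi_j\propto\mathrm{He}_j(x)e^{-x^2/4}$ be the orthonormal Hermite functions. They satisfy $|\phi_j|\le1$ by Cram\'er's inequality \cite[22.14.17]{AS}, and
\[
\phi_j''=\big(x^2/4-j-\tfrac12\big)\phi_j .
\]
For $j<K$ and $x\ge x_0=2\sqrt K+t$, the bracket is at least $\omega^2$, where $\omega=(t\sqrt K)^{1/2}\ge1$. The maximum principle gives $|\phi_j(x)|\le e^{-\omega(x-x_0)}$ there. As $\omega t=4\log K$, we get $\int_{|x|>R}|\phi_j|\le2K^{-4}$.

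Let $f$ be $e^{-x^2/4}$ times a polynomial of degree less than $K$. Its coefficients in $\phi_0,\dots,\phi_{K-1}$ are bounded by $\int|f|$, so
\begin{equation}\label{onevar}
\int_{|x|>R}|f|\le2K^{-3}\int_{\mathbb R}|f| .
\end{equation}

The $D\times D$ GOE is $G=O\diag(\lambda)O^T$, where $O$ is Haar distributed and $\lambda$ is independent of $O$. The density of $\lambda$ is proportional to $|\Delta(\lambda)|\prod_ie^{-\lambda_i^2/4}$, with $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. Fix $O$ and all eigenvalues except $\lambda_i$. Then $P(G)\Delta(\lambda)$ has degree at most $K-1$ in $\lambda_i$. Applying \eqref{onevar} and summing over $i$ gives
\begin{equation}\label{goerange}
\E\,|P(G)|\,1_{\|G\|_{\rm op}>R}\le2K^{-2}\,\E|P(G)| .
\end{equation}

For general $X$, write $G=X+X'$ with $X'$ a centred Gaussian matrix independent of $X$. If $\|X\|_{\rm op}>R$, at least one of $X\pm X'$ has norm greater than $R$. By the symmetry of $X'$,
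\[
\E\,|P(X)|\,1_{\|X\|_{\rm op}>R}\le2\,\E\,|P(X)|\,1_{\|G\|_{\rm op}>R}.
\]
By Gaussian regression, $X$ is a linear function of $G$ plus a matrix independent of $G$. Conditional on that matrix, $P(X)$ is a polynomial in $G$ of degree at most $k$, and \eqref{goerange} completes the proof.
\end{proof}

\subsection{Application to the 4-parameter model}

\begin{proof}[Proof of Theorem \ref{thm:rew}]
Put $Y=\bar C^{-1/2}(M-\E M)\bar C^{-1/2}$, so that $I+M=\bar C^{1/2}(I+Y)\bar C^{1/2}$. The map $X\mapsto\bar C^{-1/2}X\bar C^{-1/2}$ commutes with $S_D$. It therefore sends $V_0$, $V_H$ and $V_2$ to mutually orthogonal subspaces. With respect to $\mathbb Ru\oplus u^\perp$, it divides the $u$ block by $\alpha$, the two mixed blocks by $\sqrt{\alpha\beta}$, and the $u^\perp$ block by $\beta$.

The squared norm of a matrix is shared among these three parts in the proportions
\[
V_0:\ \Big(\frac{D-1}D,\,0,\,\frac1D\Big),\qquad V_H:\ \Big(0,\,\frac{D-2}D,\,\frac2D\Big),\qquad V_2:\ (0,0,1).
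\]
Indeed $J-I=(D-1)uu^T-F$. The element of $V_H$ labelled by $\xi$ has squared norm $2(D-2)|\xi|^2$ and sends $u$ to $(D-2)\xi/\sqrt D$.

By \eqref{Ndef}, the non-zero eigenvalues of the covariance of $Y$ are thus $1/(2N_0)$, $1/(2N_H)$ and $1/(2N)$. Lemma \ref{lem:range} applies to $2\sqrt{N_{\min}}\,Y$, and $R\le2\sqrt{N_{\min}}$ by hypothesis. Lemma \ref{lem:dual} gives a reweighting of the model which matches it to degree $k$ and has $\|Y\|_{\rm op}\le1$ almost surely. Under this reweighting, $I+M$ is positive semidefinite with unit diagonal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $k\le k_*$ be a non-negative integer and $K=D+k$. If $4L<k$ and $8L\le K$, then Theorem \ref{thm:obs} and $\cos^2x\ge1-x^2$ give
\begin{equation}\label{simple}
K\le N+4L+\pi^2K/L^2+8K/D .
\end{equation}
For (i), take $L=\lceil K^{1/3}\rceil$, so that $8L\le K$ for large $D$. If $k\le4L$, then \eqref{simple} still holds because $N\ge D$. Hence $K\le N+c(K^{1/3}+K/D)$. For large $D$ this implies $K\le2N$, and (i) follows.

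For (ii), apply Theorem \ref{thm:rew} with $K=\lfloor N-cN^{1/3}(\log N)^{2/3}\rfloor$ and $c$ large. If this $K$ is less than $D$, the claim follows from $k_*\ge0$.

For (iii), the argument for (i) with $D$ in place of $N$ gives $k_*\le cD^{1/3}$. We may assume $k_*\ge3$. Let $k=2L+1$ be the largest odd integer not exceeding $k_*$. Theorem \ref{thm:obs} gives $N\ge D-8-\pi^2D/(L+2)^2$, and $k_*\le2L+2$.
\end{proof}

\section{An exact Pfaffian cubature for the GOE}\label{sec:cub}

We now prove Theorem \ref{thm:cub}. Let $\Gamma$ be the $K\times K$ antisymmetric matrix with $\Gamma_{ab}=1/(x_b-x_a)$ for $a\ne b$. A set used as a subscript denotes a principal submatrix. Appendix \ref{app} shows that $\Pf\Gamma_T>0$ for every $T$ of even size, so the weights \eqref{weights} are positive.

\subsection{Differentiation and its inverse on the Hermite zeros}

Let $\mathcal H\subset L^2(\mathbb R)$ be the span of $\phi_0,\dots,\phi_{K-1}$. The functions
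\[
\ell_a(x)=\frac{\phi_K(x)}{\phi_K'(x_a)(x-x_a)}
\]
form a basis of $\mathcal H$ with $\ell_a(x_b)=\delta_{ab}$. They are orthogonal, because $\mathrm{He}_K$ is orthogonal to polynomials of degree $K-2$. Put $e_a=\ell_a/\|\ell_a\|$, so that $(e_a,f)=\|\ell_a\|f(x_a)$ for $f\in\mathcal H$.

Let $\partial$ be differentiation followed by orthogonal projection onto $\mathcal H$. The projection only removes a multiple of $\phi_K$, which vanishes at the nodes. Put $r_a=\|\ell_a\|\,|\phi_K'(x_a)|$. The signs of $\phi_K'(x_a)$ alternate, so for $a\neq b$
\[
(e_a,\partial e_b)=\frac{r_a}{r_b}\,\frac{(-1)^{a+b}}{x_a-x_b}.
\]
Since $\partial$ is antisymmetric, all $r_a$ are equal. We recover the classical Hermite differentiation matrix: in the basis $e_a$, with $\Sigma=\diag((-1)^a)$,
\begin{equation}\label{diff}
\partial^T=\Sigma\Gamma\Sigma,\qquad \|\ell_a\|\,e^{-x_a^2/4}\propto\frac1{|\mathrm{He}_K'(x_a)|}.
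\end{equation}

Define the antisymmetric form
\[
\Omega(f,h)=\iint\operatorname{sgn}(y-x)f(x)h(y)\,dx\,dy .
\]
It satisfies $\Omega(f',h)=2(f,h)$ for rapidly decreasing functions. We claim that
\begin{equation}\label{inverse}
\Omega(\partial f,h)=2(f,h)\qquad(f,h\in\mathcal H).
\end{equation}
As $K$ is even, differentiation maps the even functions of $\mathcal H$ bijectively onto the odd ones. If $f$ is even, then $\partial f=f'$ and the claim holds. If $f$ is odd and $h$ is even, both sides vanish by parity. If both are odd, write $h=v'$ with $v\in\mathcal H$ even. Then
\[
\Omega(\partial f,v')=-2(v,\partial f)=2(v',f),
\]
as required. By \eqref{diff} and \eqref{inverse},
\begin{equation}\label{Omega}
\big(\Omega(e_a,e_b)\big)_{a,b}=2\,\Sigma\Gamma^{-1}\Sigma .
\end{equation}

\subsection{The weights}

We use two classical identities. The first is de Bruijn's formula \cite{dB}: for even $D$,
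\[
\int_{y_1<\dots<y_D}\det\big(f_a(y_i)\big)\,dy=\Pf\big(\Omega(f_a,f_b)\big).
\]
The second is the Pfaffian form of Jacobi's identity \cite{IW}: if $\Gamma$ is invertible and antisymmetric, and $S$ has even size and complement $T$, then
\[
\Pf(\Gamma^{-1})_S=(-1)^{\sum_{a\in S}a}\,\frac{\Pf\Gamma_T}{\Pf\Gamma}.
\]
Conjugation by $\Sigma$ cancels this sign. So for $|S|=D$, the principal Pfaffian of \eqref{Omega} on $S$ is $2^{D/2}\Pf\Gamma_T/\Pf\Gamma$.

Let $P$ be a symmetric polynomial of degree at most $k$ in each variable. The function
\[
\Phi(y)=P(y)\Delta(y)\prod_ie^{-y_i^2/4}
\]
is antisymmetric and lies in $\mathcal H$ in each variable. Lagrange interpolation gives
\[
\Phi(y)=\sum_{|S|=D}\Phi(x_S)\det\big(\ell_a(y_i)\big)_{a\in S,\ i\le D}.
\]
Integrate over $y_1<\dots<y_D$ and use \eqref{diff}. Up to a positive factor independent of $P$, the GOE expectation value of $P$ equals
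\[
\sum_{|S|=D}P(x_S)\,\frac{\Delta(x_S)}{\prod_{a\in S}|\mathrm{He}_K'(x_a)|}\,\Pf\Gamma_T .
\]
Since $|\mathrm{He}_K'(x_a)|=\prod_{b\ne a}|x_a-x_b|$, the fraction equals $\Delta(x_T)/\Delta(x_1,\dots,x_K)$. The coefficient of $P(x_S)$ is therefore proportional to $w(T)$. Taking $P=1$ fixes the normalisation and proves Theorem \ref{thm:cub}. \qed

\medskip
Now let $O$ be an independent Haar element of $SO(D)$, and put
\begin{equation}\label{X}
X=O\diag(x_S)O^T .
\end{equation}
Using $O(D)$ would give the same law. Averaging a polynomial of degree at most $k$ in $X$ over $O$ gives a symmetric polynomial of degree at most $k$ in the eigenvalues. Hence $X$ matches the GOE to degree $k$.

\section{The critical window: removing the diagonal}\label{sec:crit}

Let $W$ be the off-diagonal part of the $D\times D$ GOE. The model in Theorem \ref{thm:crit} has the law of $m(J-I)-sW$. Write $-\iota_j$ for the $j$th zero of the Airy function, so that $\iota_1=2.338\ldots$ and $\iota_j\asymp j^{2/3}$.

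\begin{proposition}\label{prop}
Let $D$ and $k$ be even, with $D\to\infty$ and $\frac14D^{1/3}\le k\le2D^{3/8}$. There is a random matrix $Y\in V^{\rm phys}$ which matches $W$ to degree $k$ and almost surely satisfies
\[
\lambda_{\max}(Y)\le2\sqrt{D+k}-(\iota_1-o(1))D^{-1/6}.
\]
The $o(1)$ term is deterministic and uniform in $k$.
\end{proposition}

The off-diagonal part $X^\circ$ of \eqref{X} matches $W$ to degree $k$. In our normalisation, \cite[Theorem 6.32]{Sz} states that the $j$th largest zero of $\mathrm{He}_K$ is at most
\begin{equation}\label{szego}
2\sqrt{K+\tfrac12}-\iota_j\,(K+\tfrac12)^{-1/6}.
\end{equation}
So $X$ obeys the desired eigenvalue bound. Its diagonal entries are of order 1, however, while we can only afford an error of $o(D^{-1/6})$. We show that deleting them has a small effect outside a very unlikely event, and then remove that event.

\subsection{The trace}

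We first prove that
\begin{equation}\label{trace}
\Pr\big(|\tr X|>3D^{4/5}\big)\le c\,e^{-D^{3/5}} .
\end{equation}
Let $t=\pm D^{-1/5}$, and let $q$ be the Taylor polynomial of $e^{tx}$ of degree $k$. For $|x|\le6\sqrt D$ we have $|tx|=o(k)$, so $|q(x)e^{-tx}-1|\le e^{-k}$ for large $D$. For $|x|>6\sqrt D$,
\[
|q(x)|\le e^{|tx|}\le e^{tx}\exp\big((|x|-3\sqrt D)^2/16\big).
\]
Put $\rho^2=\sum_i(|\lambda_i(G)|-3\sqrt D)_+^2$. All nodes lie in $[-3\sqrt D,3\sqrt D]$. Applying Theorem \ref{thm:cub} to $\prod_iq(\lambda_i)$ gives
\[
\E e^{t\tr X}\le2\,\E\det q(X)=2\,\E\det q(G)\le4\,\E e^{t\tr G+\rho^2/16}.
\]
Here $\rho$ is the Frobenius distance from $G$ to the set $\{\|\cdot\|_{\rm op}\le3\sqrt D\}$, which has probability at least $\frac12$. Gaussian isoperimetry \cite{Led} gives $\Pr(\rho>y)\le e^{-y^2/4}$, so $\E e^{\rho^2/8}\le2$. Also $\E e^{2t\tr G}=e^{4Dt^2}$. By Cauchy--Schwarz, $\E e^{t\tr X}\le6e^{2Dt^2}$, and Markov's inequality gives \eqref{trace}.

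\subsection{The traceless part of the diagonal}

Condition on a spectrum with $|\tr X|\le3D^{4/5}$, and subtract $(\tr X/D)I$ from $X$. This does not change $X^\circ$. We now have $X=O\Xi O^T$ with $\Xi$ fixed, diagonal and traceless, and $\|\Xi\|_{\rm op}\le4\sqrt D$.

Put $r=\lceil D^{0.552}\rceil$, so that $r^{2/3}D^{-1/6}\gg D^{0.201}$. By \eqref{szego} there is a deterministic number $z=2\sqrt K-(\iota_1-o(1))D^{-1/6}$ such that the decreasingly ordered eigenvalues satisfy
\begin{equation}\label{gap}
\lambda_1(\Xi)\le z,\qquad\lambda_{r+1}(\Xi)\le z-D^{0.201}.
\end{equation}
Let $E_0$ be the span of the top $r$ eigenvectors of $\Xi$, and let $E=OE_0$. Fix a $\frac14$-net $\mathcal N$ of the unit sphere of $E_0$ with at most $9^r$ points. Let $\delta$ be the diagonal part of $X$. We write $\|\cdot\|_p$ for the $\ell^p$ norm of a vector or of a diagonal.

We use concentration on $SO(n)$ \cite[Theorem 5.17]{Mec}: a function $f$ with Frobenius Lipschitz constant $\ell$ satisfies
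\begin{equation}\label{conc}
\Pr\big(|f-\E f|>c\,\ell\sqrt{y/n}\big)\le2e^{-y}\qquad(y>0).
\end{equation}
The map $O\mapsto X$ has Lipschitz constant at most $8\sqrt D$. We apply \eqref{conc} in three ways.

\emph{The diagonal.} Each $X_{ii}$ has mean zero, so \eqref{conc} gives $\E|X_{ii}|^5\le c$. Hence $\E\|\delta\|_5\le cD^{1/5}$. Except with probability $2e^{-D^{2/5}}$,
\begin{equation}\label{e1}
\|\delta\|_{\rm op}\le\|\delta\|_5\le cD^{1/5}.
\end{equation}

\emph{The top eigenspace.} For $v\in\mathcal N$, the vector $w=Ov$ is uniform on the sphere. For $p=10/3$ and $p=4$ it satisfies $\E\|w\|_p\le cD^{1/p-1/2}$. Taking $y=4r$, we find that except with probability $4e^{-4r}$,
\begin{equation}\label{deloc}
\|w\|_{10/3}\le cD^{-1/5},\qquad\|w\|_4^2\le cr/D .
\end{equation}
If the first bound holds throughout the net, it holds for all unit vectors in $E$ with a larger constant. H\"older's inequality and \eqref{e1} then give
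\begin{equation}\label{e2}
|\delta w|\le\|\delta\|_5\,\|w\|_{10/3}\le c|w|\qquad(w\in E).
\end{equation}

\emph{The diagonal restricted to $E$.} For $v\in\mathcal N$, condition on a value of $w=Ov$ which satisfies \eqref{deloc}. The remaining randomness is a Haar rotation of $w^\perp$, so
\[
\E[X\mid w]=(v^T\Xi v)\Big(ww^T-\frac{I-ww^T}{D-1}\Big).
\]
It follows that the conditional mean of $w^T\delta w=\sum_iw_i^2X_{ii}$ has modulus at most $4\sqrt D\|w\|_4^4\le cD^{-0.396}$. Its Lipschitz constant in the remaining rotation is at most $8\sqrt D\|w\|_4^2$. By \eqref{conc} on $SO(D-1)$, it is within $cr^{3/2}/D\le cD^{-0.172}$ of that mean, except with probability $2e^{-4r}$. The supremum of the modulus of a quadratic form on the sphere is at most twice its maximum on a $\frac14$-net. So if these bounds hold throughout the net,
\begin{equation}\label{e3}
|w^T\delta w|\le cD^{-0.172}|w|^2\qquad(w\in E).
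\end{equation}

By a union bound, \eqref{e1}, \eqref{e2} and \eqref{e3} all hold except with probability $2e^{-D^{2/5}}+6\cdot9^re^{-4r}$. Suppose they do, and write a unit vector as $x=w+w'$ with $w\in E$ and $w'\perp E$. Using \eqref{gap},
\[
x^T(X-\delta)x\le z+cD^{-0.172}+c|w'|-(D^{0.201}-cD^{0.2})|w'|^2 .
\]
The last two terms sum to at most $cD^{-0.201}$, and $0.172>1/6$. Together with \eqref{trace}, this proves
\begin{equation}\label{whp}
\Pr\big(\lambda_{\max}(X^\circ)>z+o(D^{-1/6})\big)\le c\,e^{-D^{2/5}} .
\end{equation}

\subsection{Removing the exceptional event}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $W'$ be an independent copy of $W$, and put
\[
Y_0=\sqrt{1-D^{-2}}\,X^\circ+W'/D .
\]
This matrix also matches $W$ to degree $k$. Gaussian concentration gives $\|W'\|_{\rm op}\le D^{2/3}$ except with probability $e^{-D}$. So \eqref{whp} holds for $Y_0$ as well, with a different $o(\cdot)$ term. Let $\mathcal B$ be the corresponding exceptional set.

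We claim that every polynomial $P$ on $V^{\rm phys}$ of degree at most $k$ satisfies
\begin{equation}\label{reverse}
\big(\E P(Y_0)^2\big)^{1/2}\le D^{ck}\,\E|P(Y_0)| .
\end{equation}
Write $[P]$ for the sum of the moduli of the coefficients of $P$. Condition on $X^\circ$, whose entries have modulus at most $D$. Then $P(Y_0)=Q(W')$ for a polynomial $Q$, and we have three comparisons.
\begin{itemize}
\item The substitution and its inverse replace each variable by an affine form with coefficient sum at most $2D^2$. So $[P]$ and $[Q]$ agree within a factor $D^{ck}$.
\item Each monomial has Gaussian $L^2$ norm at most $(2k)^{k/2}$. The orthonormal Hermite expansion of $Q$ has at most $D^{2k}$ basis polynomials, each with coefficient sum at most $k!$. So $[Q]$ and $\|Q\|_{L^2}$ agree within a factor $D^{ck}$.
\item Hypercontractivity \cite{Jan} gives $\|Q\|_{L^4}\le3^{k/2}\|Q\|_{L^2}$. By H\"older's inequality, $\|Q\|_{L^1}\le\|Q\|_{L^2}\le3^k\|Q\|_{L^1}$.
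\end{itemize}
Both conditional norms are thus within a factor $D^{ck}$ of the deterministic number $[P]$. This proves \eqref{reverse}.

By Cauchy--Schwarz, $\E|P(Y_0)|1_{\mathcal B}\le cD^{ck}e^{-D^{2/5}/2}\,\E|P(Y_0)|$. The factor tends to zero because $k\log D=o(D^{2/5})$. Lemma \ref{lem:dual} now supplies $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let $k$ be the least even integer with $k\ge N-D+2.3D^{1/3}$. Apply Proposition \ref{prop} in size $D$ or $D+1$, whichever is even, and in the second case delete the last row and column. We obtain $Y$ matching $W$ to degree $k$, with
\[
\lambda_{\max}(Y)\le2\sqrt N+(2.3-\iota_1+o(1))D^{-1/6}\le2\sqrt N=\beta/s .
\]
Since $m\ge0$, the matrix $C=mJ+\beta I-sY$ is a correlation matrix, and $C-I$ matches $M$ to degree $k$. This is the lower bound.

For the upper bound, the proof of Corollary \ref{cor}(i), with $\max(N,D)$ in place of $N$, gives $k_*=o(D)$. Take $L=\lfloor1.7D^{1/3}\rfloor$. If $k_*\le4L$, then $k_*\le N-D+8.8D^{1/3}$. Otherwise \eqref{simple} gives
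\[
k_*\le N-D+\big(6.8+\pi^2/1.7^2+o(1)\big)D^{1/3},
\]
and $6.8+\pi^2/1.7^2<10.22$.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

We have shown that positive semidefiniteness limits the Gaussianity studied in \cite{BRS}, by an amount which can be read off from two fitted parameters. Beyond the limit, the model predicts a negative value for an observable that is non-negative on every possible dataset. When $N_0,N_H\ge N$ and $N-D\gg D^{1/3}(\log D)^{2/3}$, the limit is attained asymptotically.

As an illustration, consider realised correlations computed from $n$ independent centred Gaussian returns of each of $D$ independent assets. The entries are uncorrelated, with mean zero and variance $1/n$, so the fitted model has $N=n/4$. These matrices already depart from the model at degree 3, since $\E\,C_{12}C_{23}C_{31}=n^{-2}$. Suppose that $D\to\infty$ and $n/D$ converges. If the limit is below 4, every ensemble with the same first two moments departs from the model at bounded degree. If it is above 4, the best ensemble stays Gaussian to degree $(1+o(1))(n/4-D)$.

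Several questions remain. Our bounds do not meet when $N_0$ or $N_H$ is much smaller than $N$, as happens when the average correlation fluctuates strongly from day to day. For $N<D-2D^{1/3}$ we have given only upper bounds. We have not determined the coefficient of $D^{1/3}$ in Theorem \ref{thm:crit}, whose proof, unlike those of Theorems \ref{thm:obs} and \ref{thm:rew}, requires very large $D$. Finally, our results concern exact agreement. It would be useful to know the smallest attainable deviation in the units used in \cite{BRS}, namely the standard deviations of the individual graph observables.

\appendix

\section{Positivity of the Pfaffian}\label{app}

Let $y_1<\dots<y_{2p}$, and put $\Gamma_{ab}=1/(y_b-y_a)$ and $\Gamma_{aa}=0$. We use the identity
\begin{equation}\label{hafnian}
\det\Gamma=\sum_{\text{pairings}}\ \prod_{\text{pairs }\{a,b\}}\Gamma_{ab}^2 ,
\end{equation}
which is known from bosonisation \cite[Chapter 12]{DMS}. Here is a short proof.

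Expand the determinant over permutations, grouped by the supports of their cycles. Fix a support with at least three elements, and an element $e$ in it. Every cycle on this support arises uniquely by inserting $e$ into a step $a\to b$ of a cycle on the other elements. The insertion multiplies the product of entries by
\[
\Gamma_{ae}\Gamma_{eb}/\Gamma_{ab}=\Gamma_{ae}-\Gamma_{be},
\]
and these factors sum to zero around the shorter cycle. Only products of transpositions survive, which proves \eqref{hafnian}.

Thus $\Pf\Gamma$ does not vanish on the connected region $y_1<\dots<y_{2p}$. When the consecutive pairs $y_{2i-1},y_{2i}$ approach $p$ distinct points, the positive term $\prod_i\Gamma_{2i-1,2i}$ dominates. Hence $\Pf\Gamma>0$ throughout the region.

\end{document}
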